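\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pD}{\operatorname{pDcov}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Zs}{\mathcal{Z}_{\rm sub}}
\newcommand{\Zl}{\mathcal{Z}_{\rm lin}}
\newcommand{\Zg}{\mathcal{Z}_{\rm gau}}
\newcommand{\ks}{k_{\rm sub}}
\newcommand{\kl}{k_{\rm lin}}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}

\title{\bf Efficient Inference beyond the Square-root Sparsity Barrier for
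Linear Models with Independent Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information about one regression coefficient survives
when $s\log p$ exceeds $\sqrt n$, where $s$ is the sparsity and $p$ is the
number of controls. The target covariate is a sparse linear function of
well-conditioned sub-Gaussian controls plus a noise $v\sim G$ with finite
variance. The regression error $\varepsilon\sim F$ has finite Fisher
information $I(F)$ but needs no moments. The controls, $v$ and $\varepsilon$
are independent. Let $s=n^{a+o(1)}\to\infty$ and $\log p=n^{b+o(1)}$, with
$a+b<1$ and $p\ge\max(n,s^{2+c})$. For Gaussian controls, the maximin local
power corresponds to the information $I(F)\var(v)$ if $a+b<1/2$, and to
$I(F)\{\var(v)-1/I(G)\}$ if $a+b>1/2$. For smooth noise densities and suitable
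linear transforms of independent variables as controls, this drop is the first
step of an infinite staircase. If $K<(1+2a)/(1-b)<K+1$, then $1/I(G)$ is
replaced by the Bhattacharyya bound of order $K-1$. For general sub-Gaussian
controls we locate the information to within one step. If $G$ has no continuous
density, nothing is lost. The positive bounds are attained by a polynomial-time
test, based on a deconvolved partial covariance, that takes $K$ as input but
knows neither the noise laws nor the design law.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression data in finance, insurance and the environmental sciences often
combine many candidate controls with noise that is far from normal. The usual
tests for a single coefficient in such data
\citep{zhang2014,vandegeer2014,ning2017} require $s\log p=o(\sqrt n)$, although
the regression itself can be estimated as long as $s\log p=o(n)$.
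\citet{zhang2024} removed all moment conditions on the error by means of the
partial Gini covariance. They emphasize two merits of their test. It tolerates
$\log p=o(n^{1/3})$ at bounded sparsity, and it is more efficient than its
least squares counterparts under heavy tails. This leaves the underlying
question open. For given noise laws, how large may the dimension be, and what
is the best possible power at each dimension?

In this paper we answer the question for a model with independent noise terms.
The answer depends on the error only through its Fisher information. The cost
of dimension is decided by a different distribution, that of the part of the
target covariate which the controls do not explain.

For jointly Gaussian data with unknown covariance, root-$n$ inference is
impossible when $\sqrt n\ll s\log p\ll n$ and $p\ge s^{2+c}$
\citep{cai2017,javanmard2018}; see \citet{xie2026} for general linear
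functionals. \citet{jankova2018} obtain efficiency bounds below this barrier.
The closest work above it is due to \citet{mackey2018} and \citet{jin2025}. The
former reach $s=o(n^{2/3}/\log p)$ with non-Gaussian covariate noise. The
latter use cumulants to construct estimators that are insensitive to nuisance
errors to any order. The possibility of root-$n$ rates beyond the barrier is
therefore theirs. Their procedures use moments of the noise, and they do not
identify the best attainable variance. Our contribution is that variance, with
a matching lower bound.

Consider $n$ independent observations of $(Y,X,\z)$ from
\begin{equation}\label{eq:model}
Y=\beta X+\z^\top\theta+\varepsilon,\qquad X=\z^\top\gamma+v,
\end{equation}
where $\z\in\R^p$, $v\sim G$ and $\varepsilon\sim F$ are mutually independent,
and $\gamma$ and $\theta$ are $s$-sparse. We test $H_0:\beta=0$ against
$\beta=\pm\delta/\sqrt n$. The independence of $v$ and $\z$ is automatic for
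jointly Gaussian covariates. It is an assumption beyond those of
\citet{zhang2024}, and our test relies on it. We write $s=n^{a+o(1)}$ and
$\log p=n^{b+o(1)}$ with $a+b<1$, and put $\sigma^2=\var(v)<\infty$.

The power envelope is described by the decreasing sequence
\begin{equation}\label{eq:IK}
\I_K=I(F)\,D_{K-1}(G),\qquad K=1,2,\ldots,
\end{equation}
where $D_m(G)$ is $\sigma^2$ minus the $m$th bound of
\citet{bhattacharyya1946} for the location family of $G$. In particular,
\[
\I_1=I(F)\sigma^2,\qquad \I_2=I(F)\{\sigma^2-1/I(G)\}.
\]
Our findings are as follows. They assume $I(F)<\infty$, a well-conditioned
design, bounded coefficient norms, $s\to\infty$ and $p\ge\max(n,s^{2+c})$.

First, for Gaussian controls the information equals $\I_1$ when $a+b<1/2$ and
$\I_2$ when $a+b>1/2$. No further condition on the noise laws is needed. The
barrier thus removes exactly the fraction $1/\{\sigma^2I(G)\}$ of the
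information. This is all of it only when $v$ is normal, and it is one half when
$v$ has the $t_3$ distribution.

Second, suppose that the noise densities are smooth and the controls are linear
in independent sub-Gaussian variables, as in a stable autoregression. Then the
information equals $\I_K$ when $K<(1+2a)/(1-b)<K+1$. For arbitrary sub-Gaussian
controls and smooth densities, it lies between $\I_K$ and $\I_{K-1}$ when
$K<1/(1-a-b)<K+1$ and $K\ge2$. In that class all the steps are eventually paid
as $a\uparrow1$, even if $p$ is polynomial in $n$.

Third, if $G$ has no continuous density, as for uniform, exponential or
discrete noise, then the oracle information $\I_1$ is attained throughout
$a+b<1$ with arbitrary sub-Gaussian controls.

Several ingredients have a history. Identification through non-normality goes
back to \citet{reiersol1950}, and \citet{bickel1987} studied efficiency in the
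resulting errors-in-variables model. Projection onto the Bhattacharyya basis as
a way to obtain higher-order orthogonality appears in \citet{waterman1996} and
\citet{bonhomme2024}. Efficient estimation from empirical characteristic
functions is due to \citet{feuerverger1981}. Hiding a sparse confounder is the
device of \citet{cai2017}. We hide several confounders, and tune their joint
cumulants to cancel as much of the score as the dimension permits.

Section~\ref{sec:pd} introduces the deconvolved partial covariance and its
estimate. Section~\ref{sec:inf} gives the test and the power envelope.
Section~\ref{sec:comp} compares the result with existing methods. All proofs
are in the Supplementary Material, which follows the main text.

\section{Deconvolved Partial Covariance}\label{sec:pd}

\subsection{Definition and Higher-order Orthogonality}

Let $\wh\gamma$ and $\wh\theta$ be fixed estimates of the coefficients in the
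regressions of $X$ and of $Y$ on $\z$. Put $\Delta_1=\gamma-\wh\gamma$ and
$\Delta_2=\theta+\beta\gamma-\wh\theta$. The residuals are
\begin{equation}\label{eq:UW}
U=X-\z^\top\wh\gamma=v+S_1,\qquad
W=Y-\z^\top\wh\theta=\varepsilon+\beta v+S_2,\qquad S_j=\z^\top\Delta_j .
\end{equation}
The partial Gini statistic is the sample covariance of $U$ with the rank of
$W$. Its bias under $H_0$ comes from the dependence between $S_1$ and $S_2$.

On the scale of characteristic functions this dependence is a single factor.
Let $\varphi$, $\varphi_U$, $\varphi_W$ and $\varphi_S$ be the characteristic
functions of $(U,W)$, $U$, $W$ and $S=(S_1,S_2)$. Under $H_0$,
\[
\varphi(t,u)=e^{\Lambda(t,u)}\varphi_U(t)\varphi_W(u),\qquad
\Lambda(t,u)=\log\frac{\varphi_S(t,u)}{\varphi_S(t,0)\varphi_S(0,u)} .
\]
We will see that, for a suitable $K$, the function $\Lambda$ is within
$o(n^{-1/2})$ of a polynomial in
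\[
\mathcal M_K=\operatorname{span}_{\mathbb C}\{t^ju^l:1\le j,l\le K-1\},
\qquad \mathcal M_1=\{0\}.
\]

Let $\Q$ be the space of real trigonometric polynomials with dyadic rational
frequencies. For $q(x)=\sum_tc_te^{itx}$ and $\psi(y)=\sum_ud_ue^{iuy}$ in $\Q$
and $P\in\mathcal M_K$, define the \emph{deconvolved partial covariance}
\begin{equation}\label{eq:pd}
\pD(q,\psi;P)=\operatorname{Re}\sum_{t,u}c_td_u
\big\{e^{-P(t,u)}\varphi(t,u)-\varphi_U(t)\varphi_W(u)\big\}.
\end{equation}
At $P=0$ it equals $\cov\{q(U),\psi(W)\}$. Under $H_0$ it vanishes at
$P=\Lambda$. Its derivative there, in the direction $t^ju^l$, is a multiple of
$\E q^{(j)}(U)\,\E\psi^{(l)}(W)$. Hence errors in $P$ have no first-order
effect if $\E q^{(j)}(U)=0$ for $1\le j\le K-1$.

These constraints have a cost. Let $\mathcal S_m$ be the space of $h\in L^2(G)$
for which there are real $c_1,\ldots,c_m$ with
\[
\E\{h(v)q(v)\}=\sum_{j=1}^mc_j\E q^{(j)}(v)\quad\text{for all }q\in\Q,
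\]
and let $\mathcal S_0=\{0\}$. For a smooth density $g$ as in Condition (C5)
below, $\mathcal S_m$ is the span of $g'/g,\ldots,g^{(m)}/g$. For centered $v$,
define
\[
D_m(G)=\min_{h\in\mathcal S_m}\E\{v-h(v)\}^2 .
\]
As usual, $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$,
and $I(F)=\infty$ otherwise.

\begin{lemma}\label{lem:D}
Let $F$ be arbitrary, and let $G$ have mean zero and variance
$\sigma^2\in(0,\infty)$.
\begin{enumerate}
\item[(i)] We have
$I(F)=\sup_{\psi\in\Q}\{2\E\psi'(\varepsilon)-\var\psi(\varepsilon)\}$ and
\[
D_m(G)=\sup\big[2\E\{vq(v)\}-\var q(v):\
q\in\Q,\ \E q^{(j)}(v)=0,\ 1\le j\le m\big].
\]
\item[(ii)] $D_0(G)=\sigma^2$ and $D_1(G)=\sigma^2-1/I(G)$.
\item[(iii)] For $m\ge1$, $D_m(G)=0$ if and only if $G$ is normal. If $G$ has
no continuous density, then $D_m(G)=\sigma^2$ for every $m$.
\end{enumerate}
\end{lemma}

\subsection{Estimation in High Dimensions}\label{sec:est}

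Set $\ell=\log n$, $T=\lceil\ell^3\rceil$ and
$\lambda=\ell^3(\log p/n)^{1/2}$. Split the sample into three parts. The first
consists of $2T$ batches, each containing $\lfloor n/\ell^5\rfloor$ disjoint
pairs of observations. The second has $\lceil n/\ell\rceil$ observations. The
third has the remaining $n_3=n\{1-o(1)\}$.

\medskip\noindent\textbf{Estimation of the regression coefficients.}
Let $R$ be either $X$ or $Y$, and let a tilde denote the difference within a
pair. For $k=0,\ldots,2T-1$, let $\wh\Gamma_k(w)$ be the average of
$\tilde\z\tanh(\tilde R-\tilde\z^\top w)$ over batch $k$. This is a smoothed
Gini score, in the spirit of \citet{wang2020} and \citet{zhou2024}. Let
$\soft(x,\lambda)$ denote coordinatewise soft thresholding. Starting from
$w_0=0$, compute, for $0\le k<T$,
\begin{align}
w_{k+1}&=\soft\{w_k+\wh\Gamma_k(w_k)/\ell,\ \lambda/\ell\},\label{eq:ph1}\\
w_{T+k+1}&=w_{T+k}+\ell^{-1}
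\soft\{\wh\Gamma_{T+k}(w_{T+k}),\ (2k+1)\lambda\}.\label{eq:ph2}
\end{align}
The output $w_{2T}$ is $\wh\gamma$ when $R=X$, and $\wh\theta$ when $R=Y$. The
first phase is a proximal gradient method and controls the Euclidean error. The
second phase makes every coordinate of the population score small.

\medskip\noindent\textbf{Estimation of $P$, $q$ and $\psi$.}
Compute the residuals \eqref{eq:UW} on the second part, and let hats denote
empirical quantities there. Let $\wh P\in\mathcal M_K$ interpolate the
principal logarithm of $\wh\varphi(t,u)/\{\wh\varphi_U(t)\wh\varphi_W(u)\}$ at
the points $(j/\ell,l/\ell)$, $1\le j,l\le K-1$. If the logarithm is undefined,
take $\wh P=0$.

Choose the integer $k$ with $2^k\le\ell<2^{k+1}$. Let $\Q_n$ consist of the
$q\in\Q$ with frequencies in $\{j2^{-k}:|j|\le4^k\}$ and
$\sum_t|c_t|\le\ell$. Solve the two convex programs
\begin{align*}
\wh q&\in\arg\max_{q\in\Q_n}\Big[2\,\wh\cov\{U,q(U)\}-\wh\var\,q(U):\
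|\wh\E q^{(j)}(U)|\le e^{-\sqrt\ell},\ 1\le j\le K-1\Big],\\
\wh\psi&\in\arg\max_{\psi\in\Q_n}\big\{2\,\wh\E\psi'(W)-\wh\var\,\psi(W)\big\}.
\end{align*}
The second is the score matching criterion of \citet{hyvarinen2005}.

\medskip\noindent\textbf{Estimation of the deconvolved partial covariance.}
Let $\wh\pD$ be \eqref{eq:pd} at $(\wh q,\wh\psi;\wh P)$, with the
characteristic functions replaced by their empirical versions on the third
part. With variances also computed on the third part, put
\[
T_n=\frac{\sqrt{n_3}\ \wh\pD}
{\{\wh\var\,\wh q(U)+1/\ell\}^{1/2}\{\wh\var\,\wh\psi(W)+1/\ell\}^{1/2}} .
\]
The whole computation takes time polynomial in $n$ and $p$. The logarithmic
tuning is chosen for the proofs, and we make no claim about small samples.

\section{The New Inference Procedure and Its Optimality}\label{sec:inf}

\subsection{Testing a Target Coefficient}

Fix $L\ge1$. We use the following conditions.
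\begin{enumerate}
\item[(C1)] $\E v=0$ and $0<\sigma^2=\E v^2<\infty$.
\item[(C2)] The law of $\z$ belongs to one of three classes.
\begin{itemize}
\item $\Zs$: $\E\z=0$, $\cov(\z)\succeq L^{-1}I_p$, and
$\E e^{w^\top\z}\le e^{L\|w\|_2^2}$ for all $w$.
\item $\Zl$: the members of $\Zs$ of the form $\z=A\xi$. Here $A$ is
invertible, the absolute row sums of $A^{-1}$ are at most $L$, and the $\xi_j$
are independent with mean zero, variance one and $\E e^{t\xi_j}\le e^{Lt^2}$.
\item $\Zg$: the Gaussian members of $\Zs$.
\end{itemize}
\item[(C3)] $\|\gamma\|_0,\|\theta\|_0\le s$ and
$\|\gamma\|_2,\|\theta\|_2\le L$. Moreover $p\ge n$, $s=n^{a+o(1)}$ and
$\log p=n^{b+o(1)}$, where $a,b\ge0$ and $a+b<1$.
\end{enumerate}
Conditions (C1)--(C3) place no restriction on $F$. The class $\Zl$ contains
stable autoregressions with sub-Gaussian innovations, for $L$ large enough. The
value $b=0$ covers every $p$ that is polynomial in $n$. Suprema and infima
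below run over the chosen design class and over all $\gamma,\theta$ allowed by
(C3). Define
\[
\kl=\frac{1+2a}{1-b},\qquad \ks=\frac1{1-a-b},\qquad
\Pow_\alpha(\mu)=\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2}),
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

\begin{theorem}\label{thm:test}
Assume (C2) and (C3). Let the fixed integer $K\ge1$ satisfy $K+1>\ks$; or
$K+1>\kl$, if the class is $\Zl$; or $K\ge2$, if the class is $\Zg$.
\begin{enumerate}
\item[(i)] $\limsup_n\sup_{\beta=0}\Pr(|T_n|>z_{\alpha/2})\le\alpha$. This
holds uniformly over any tight family of laws $G$ and $F$.
\item[(ii)] If (C1) holds and $D_{K-1}(G)>0$, then for every $\delta>0$,
\[
\liminf_n\inf_{|\beta|=\delta/\sqrt n}\Pr(|T_n|>z_{\alpha/2})
\ge\Pow_\alpha(\delta\I_K^{1/2}).
\]
The right side is read as one when $I(F)=\infty$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} Part (i) requires neither moments nor densities, for
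either noise term. By Lemma~\ref{lem:D}(iii), part (ii) applies to every
non-normal $G$ satisfying (C1), throughout the range $a+b<1$.

\subsection{The Power Envelope}

For the converse we add two conditions. The second is needed only from the
third level of the staircase onward.
\begin{enumerate}
\item[(C4)] $I(F)<\infty$, $s\to\infty$, and $p\ge s^{2+c}$ for some fixed
$c>0$.
\item[(C5)] $G$ and $F$ have positive, infinitely differentiable densities $g$
and $f$. For each $j\ge0$ there is $C_j$ such that
$\int g^{(j)}(x+y)^2/g(x)\,dx\le C_je^{C_jy^2}$ for all $y$, and likewise for
$f$.
\end{enumerate}
Condition (C5) holds for the logistic and all $t$ laws, including the Cauchy,
because $|g^{(j)}|/g$ is bounded for them. It holds for normal laws by direct
calculation. It therefore holds for any law convolved with a nondegenerate
normal, since $(x,y)\mapsto x^2/y$ is convex.

\begin{theorem}\label{thm:lower}
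Assume (C1)--(C4), and let $K$ satisfy one of the following.
\begin{enumerate}
\item[(a)] $K=1$.
\item[(b)] $K=2$ and $a+b>1/2$.
\item[(c)] $2\le K<\kl$, the class is $\Zl$ or $\Zs$, and (C5) holds.
\item[(d)] $2\le K<\ks-1$, the class is $\Zs$, and (C5) holds.
\end{enumerate}
Let $\Psi_n$ be any tests, which may depend on $G$ and $F$, such that
$\limsup_n\sup_{\beta=0}\E\Psi_n\le\alpha$. Then for every $\delta>0$,
\[
\limsup_n\inf_{|\beta|=\delta/\sqrt n}\E\Psi_n\le\Pow_\alpha(\delta\I_K^{1/2}).
\]
\end{theorem}

We say that \emph{the information is $\I$} if, for every $\delta>0$, the best
worst-case limiting power among tests of asymptotic level $\alpha$ is
$\Pow_\alpha(\delta\I^{1/2})$.

\begin{corollary}\label{cor}
Assume (C1)--(C4).
\begin{enumerate}
\item[(i)] In each class the information is $\I_1$ if $a+b<1/2$, or if $G$ has
no continuous density.
\item[(ii)] Let $a+b>1/2$. The information is $\I_2$ in $\Zg$. It is also
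$\I_2$ in $\Zl$ if $2a+3b<2$, in particular if $b=0$, and in $\Zs$ if
$a+b<2/3$.
\item[(iii)] Under (C5), the information in $\Zl$ is $\I_K$ if $K<\kl<K+1$.
\item[(iv)] Under (C5), if $K\ge2$ and $K<\ks<K+1$, the best limiting power in
$\Zs$ lies between the values given by $\I_K$ and $\I_{K-1}$. The information
is $\I_K$ if $K<\kl$, in particular if $a=0$. It is also $\I_K$ if $G$ is
symmetric and $K$ is odd.
\end{enumerate}
\end{corollary}

\noindent\textit{Remark.} The thresholds have a simple meaning. The data cannot
reveal coefficients of order $(\log p/n)^{1/2}$, and $s$ of them form a
confounder whose $K$th cumulants have order $s(\log p/n)^{K/2}$. Once this
exceeds $n^{-1/2}$, those cumulants act as free nuisance parameters. Their
scores include $g^{(K-1)}f'/(gf)$. Gaussian controls have no cumulants beyond
the second, so their staircase has a single drop. We do not determine the
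envelope on the boundaries between steps, and we do not close the remaining
one-step gap in part (iv).

\section{Power Comparison with Existing Methods}\label{sec:comp}

For $p\ge n$ and a common sparsity level, the conditions of \citet{zhang2024}
correspond to $a+3b/2<1/2$. In that range their Theorem 1 gives the partial
Gini test the information $12\sigma^2(\int f^2)^2$. The efficiency of $T_n$
with $K=1$ relative to it is $I(F)/\{12(\int f^2)^2\}$. This equals $1$ for
logistic errors, $\pi/3$ for normal errors and $\pi^2/6$ for Cauchy errors.

Outside that range the natural benchmark is the oracle that knows $\gamma$,
$\theta$ and $F$. The fraction of its information that survives is
$\I_K/\I_1=D_{K-1}(G)/\sigma^2$, which does not depend on $F$.
Table~\ref{tab} gives examples. For $t_\nu$ noise with $\nu>2$, the fraction at
$K=2$ is $6/\{\nu(\nu+1)\}$.

\begin{table}[ht]
\centering
\caption{The fraction $\I_K/\I_1$ of the oracle information that survives.}
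\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Law of $v$ & $K=1$ & $K=2,3$ & $K=4,5$\\
\hline
Normal & 1 & 0 & 0\\
Logistic & 1 & 0.088 & 0.029\\
$t_3$ & 1 & 0.500 & 0.433\\
Uniform, centered exponential, discrete & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

For instance, take Gaussian controls, $t_3$ covariate noise and Cauchy errors.
With $s=n^{0.99}$, the test $T_n$ has information $\sigma^2/4$. This is $82\%$
of what the partial Gini test achieves at bounded sparsity. By
Theorem~\ref{thm:lower}, no valid test does better when $p\ge n^2$.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

The positive constants $c$ and $C$ may change from line to line. We write
$\tO(x)$ for $O(x\ell^C)$. ``With high probability'' means with probability
tending to one, uniformly over the parameter space. Unlabelled vector norms are
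Euclidean.

\section{Proof of Lemma \ref{lem:D}}

The space $\Q$ is dense in $L^2$ of any probability law. Indeed, a function
orthogonal to $\Q$ defines a finite measure whose Fourier transform vanishes on
a dense set. By continuity, the relation defining $\mathcal S_m$ is equivalent
to
\begin{equation}\label{eq:Sm}
\E\{h(v)e^{itv}\}=\sum_{j=1}^mc_j(it)^j\varphi_v(t),\qquad t\in\R .
\end{equation}
In the sense of distributions, this says that $hG=\sum_jc_j(-\partial)^jG$.

(i) Suppose that the first supremum is finite. Then
$\psi\mapsto\E\psi'(\varepsilon)$ is bounded in $L^2(F)$. Its representer $h$
has mean zero and satisfies $\partial F=-hF$. Hence $F$ has an absolutely
continuous density with $f'=-hf$, and the supremum is $\E h^2=I(F)$.
Conversely, if $I(F)<\infty$, integration by parts shows that $-f'/f$ is such a
representer.

Let $\mathcal K\subset\Q$ be the common kernel of the functionals
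$q\mapsto\E q^{(j)}(v)$, $1\le j\le m$. A linear functional vanishes on
$\mathcal K$ exactly when it is a linear combination of these. Thus
$\mathcal K^\perp=\mathcal S_m$ in $L^2(G)$. Since $\mathcal K$ contains the
constants, the second supremum is the squared norm of the projection of $v$ on
the closure of $\mathcal K$. This is $D_m(G)$.

(ii) By the preceding argument, $\mathcal S_1$ is spanned by $-g'/g$ if
$I(G)<\infty$, and is $\{0\}$ otherwise. Differentiating \eqref{eq:Sm} at zero
gives $\E\{-vg'(v)/g(v)\}=1$. The formula follows.

(iii) If $v\in\mathcal S_m$, then \eqref{eq:Sm} makes $\varphi_v'$ a polynomial
multiple of $\varphi_v$. So $\varphi_v$ is the exponential of a polynomial. By
the theorem of \citet{marcinkiewicz1939}, only normal or degenerate laws have
such characteristic functions. The converse follows from (ii).

Finally, suppose that $\mathcal S_m$ contains some $h\ne0$. Then $G$ solves a
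constant-coefficient ordinary differential equation of order at least one,
whose right side is the finite measure $hG$. The equation has a locally bounded
fundamental solution. On any bounded interval, $G$ is a smooth function plus
the convolution of that solution with a compactly supported piece of $hG$.
Hence $G$ has a locally bounded density. It follows that $hG$ has an integrable
density, and the same representation then shows that $G$ has a continuous
density. \qed

\section{The Regression Estimates}

\begin{lemma}\label{lem:pilot}
Assume (C2) and (C3). Let $|\beta|\le1$, and let $G$ and $F$ range over a tight
family. With high probability, $\|\Delta_j\|\le C\sqrt s\lambda$ for $j=1,2$.
In $\Zl$ we also have $\|A^\top\Delta_j\|_\infty\le CT\lambda$.
\end{lemma}

\begin{proof}
Both regressions have the form $R=\z^\top\vartheta+e$, where
$\|\vartheta\|_0\le2s$, $\|\vartheta\|\le2L$, and $e$ is tight and independent
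of $\z$. Put $m(x)=\E\tanh(\tilde e+x)$. Then $m(0)=0$ and $0<m'\le1$, and $m'$
is uniformly bounded below on compact sets. The population score is
\[
\Gamma(w)=\E\big[\tilde\z\,m\{\tilde\z^\top(\vartheta-w)\}\big].
\]
Each batch is independent of the point at which it is evaluated. The
sub-Gaussian tail bound and a union bound therefore give, with high
probability,
\begin{equation}\label{eq:noise}
\max_{k<2T}\|\wh\Gamma_k(w_k)-\Gamma(w_k)\|_\infty
\le C\{\ell^5\log(pT)/n\}^{1/2}\le\lambda .
\end{equation}
We work on this event.

For $w,w'$ within distance $2L$ of $\vartheta$, we have
$\Gamma(w')-\Gamma(w)=-H(w'-w)$. Here $H$ is an average of matrices
$\E\{\tilde\z\tilde\z^\top m'(\tilde\z^\top d)\}$ with $\|d\|\le2L$. Clearly
$H\preceq CI_p$. For a unit vector $x$,
\begin{equation}\label{eq:hess}
\E\{(\tilde\z^\top x)^2m'(\tilde\z^\top d)\}\ge\min_{|y|\le M}m'(y)
\big[2/L-C\Pr(|\tilde\z^\top d|>M)^{1/2}\big]\ge c
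\end{equation}
for a large constant $M$. Hence $\|I_p-H/\ell\|\le1-c/\ell$ for large $n$.

\emph{First phase.} Write $w_k+\Gamma(w_k)/\ell=\vartheta+x$, where
$x=(I_p-H/\ell)(w_k-\vartheta)$. By \eqref{eq:ph1} and \eqref{eq:noise}, the
$j$th coordinate of $w_{k+1}-\vartheta$ is at most $|x_j|$ in absolute value
when $\vartheta_j=0$. It is at most $|x_j|+2\lambda/\ell$ otherwise. Thus
\[
\|w_{k+1}-\vartheta\|\le(1-c/\ell)\|w_k-\vartheta\|+3\sqrt s\lambda/\ell .
\]
Since $\sqrt s\lambda\to0$, the iterates stay within distance $2L$ of
$\vartheta$. It follows that $\|w_T-\vartheta\|\le C\sqrt s\lambda$.

\emph{Second phase.} Let $d_k$ be the thresholded vector in \eqref{eq:ph2}.
Then $\|d_0\|\le\|\Gamma(w_T)\|\le C\sqrt s\lambda$. Moreover
$\Gamma(w_{T+k})=d_k+b_k$ with $\|b_k\|_\infty\le(2k+2)\lambda$. Consequently
\[
\Gamma(w_{T+k+1})=(I_p-H/\ell)d_k+b_k .
\]
The next threshold, $(2k+3)\lambda$, absorbs $b_k$ together with the sampling
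error. Hence $\|d_{k+1}\|\le(1-c/\ell)\|d_k\|$. By induction, the total
movement in this phase is at most $\|d_0\|/c$, which also justifies the use of
\eqref{eq:hess}. We obtain
\[
\|w_{2T}-\vartheta\|\le C\sqrt s\lambda,\qquad
\|\Gamma(w_{2T})\|_\infty\le\|d_{T-1}\|+2T\lambda\le3T\lambda .
\]

In $\Zl$, put $\omega=A^\top(\vartheta-w_{2T})$. Then
$A^{-1}\Gamma(w_{2T})=\E\{\tilde\xi\,m(\omega^\top\tilde\xi)\}$. The variable
$\tilde\xi_j$ is centered and independent of the other coordinates. So the
$j$th entry equals
\[
\omega_j\,\E\Big\{\tilde\xi_j^2\int_0^1
m'(\omega^\top\tilde\xi-x\omega_j\tilde\xi_j)\,dx\Big\}.
\]
As in \eqref{eq:hess}, the expectation is at least $c$. The bound on the row
sums of $A^{-1}$ gives $\|\omega\|_\infty\le CT\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:test}}

Condition on the first part of the sample, and assume the conclusion of
Lemma~\ref{lem:pilot}. In particular $\|\Delta_j\|=O(n^{-c})$. Either
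$\beta=0$, or (C1) holds and $|\beta|=\delta/\sqrt n$. Moments of $v$ are used
only in the latter case.

\medskip\noindent\textbf{Step 1: polynomial approximation.}
We claim that there is $P\in\mathcal M_K$, with coefficients $O(n^{-c})$, such
that
\begin{equation}\label{eq:poly}
\sup_{|t|,|u|\le\ell}|\Lambda(t,u)-P(t,u)|=O(n^{-1/2-c}).
\end{equation}
Let $V$ be a centered variable with small sub-Gaussian norm $\varsigma$. Then
$\log\E e^{iV}$ differs from its cumulant expansion of order $K$ by
$O(\varsigma^{K+1})$. Apply this to $V=tS_1+uS_2$, and let $P$ collect the
terms that contain both $t$ and $u$. These lie in $\mathcal M_K$, and their
coefficients are $O(s\lambda^2)$. The remainder is
\[
\tO\{(s\lambda^2)^{(K+1)/2}\}=n^{-(1-a-b)(K+1)/2+o(1)} .
\]
This proves the claim when $K+1>\ks$.

In $\Zl$, put $\omega_j=A^\top\Delta_j$, and apply the expansion separately to
each independent summand $(t\omega_{1k}+u\omega_{2k})\xi_k$. The total
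remainder is
\[
\tO\big(\max_j\|\omega_j\|^2\|\omega_j\|_\infty^{K-1}\big)
=\tO(s\lambda^{K+1})=n^{a-(1-b)(K+1)/2+o(1)} .
\]
This proves the claim when $K+1>\kl$. In $\Zg$ we have exactly
$\Lambda=-\cov(S_1,S_2)tu$, which belongs to $\mathcal M_K$ for $K\ge2$.

By independence,
$\varphi(t,u)=\varphi_v(t+\beta u)\varphi_\varepsilon(u)\varphi_S(t,u)$. Also
\[
\varphi_v(t+\beta u)=\varphi_v(t)\varphi_v(\beta u)
+i\beta u\,\E(ve^{itv})+O(\beta^2u^2).
\]
Together with \eqref{eq:poly} and $\varphi_S=1+O(n^{-c})$, this gives
\begin{equation}\label{eq:key}
\varphi(t,u)=e^{P(t,u)}\varphi_U(t)\varphi_W(u)
+\beta\,\E(ve^{itv})\,iu\varphi_\varepsilon(u)+O(n^{-1/2-c})
\end{equation}
uniformly in $|t|,|u|\le\ell$. The middle term is absent under $H_0$.

\medskip\noindent\textbf{Step 2: the second part of the sample.}
Only $\tO(1)$ frequencies are used. By Hoeffding's inequality, all the
empirical characteristic functions involved have error $\tO(n^{-1/2})$ with
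high probability. At the interpolation nodes, $\varphi_U$ and $\varphi_W$ tend
to one by tightness. Hence \eqref{eq:key} shows that $\wh P-P=\tO(n^{-1/2})$ at
the nodes. The nodes form a fixed product grid scaled by $1/\ell$. Therefore
every coefficient of $\wh P-P$ is $\tO(n^{-1/2})$. The constraints on $\wh q$
give
\begin{equation}\label{eq:orth}
\E\wh q^{(j)}(U)=O(e^{-\sqrt\ell}),\qquad 1\le j\le K-1 .
\end{equation}
Here and below, expectations hold the fitted functions fixed.

For part (ii) we also need the values of the two programs. Uniformly over
$\Q_n$, their objectives differ from those in Lemma~\ref{lem:D}(i) by
$O(n^{-c})$ with high probability. To see this, first replace sample averages
by expectations. For the terms $Ue^{itU}$ use Chebyshev's inequality and a
union bound over the frequencies. Then replace $(U,W)$ by $(v,\varepsilon)$,
which costs $\tO(\|\Delta_1\|+\|\Delta_2\|+|\beta|)$.

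Any fixed $q\in\Q$ belongs to $\Q_n$ for large $n$. If it satisfies the
constraints of Lemma~\ref{lem:D}(i) with $m=K-1$, then
$\wh\E q^{(j)}(U)=O(n^{-c})=o(e^{-\sqrt\ell})$. So it is feasible with high
probability. Write
\[
B_q=\E\{v\wh q(v)\},\quad V_q=\var\wh q(v),\quad
B_\psi=\E\wh\psi'(\varepsilon),\quad V_\psi=\var\wh\psi(\varepsilon).
\]
For any fixed $D'<D_{K-1}(G)$ and $I'<I(F)$, we conclude that with high
probability
\begin{equation}\label{eq:val}
2B_q-V_q\ge D',\qquad 2B_\psi-V_\psi\ge I' .
\end{equation}

\medskip\noindent\textbf{Step 3: the test statistic.}
Condition on the second part as well, and write $q=\wh q$ and $\psi=\wh\psi$.
On the frequencies used, $e^{-\wh P}-1=O(n^{-c})$. Therefore
\[
\wh\pD=\pD(q,\psi;\wh P)+\wh\cov\{q(U),\psi(W)\}-\cov\{q(U),\psi(W)\}
+O_p(n^{-1/2-c}).
\]
By \eqref{eq:key} and Step 2,
\[
\pD(q,\psi;\wh P)=\operatorname{Re}\sum_{t,u}c_td_u\varphi_U(t)\varphi_W(u)
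(P-\wh P)(t,u)+\beta B_qB_\psi+O(n^{-1/2-c}).
\]
We have $\sum_tc_tt^j\varphi_U(t)=i^{-j}\E q^{(j)}(U)$. So \eqref{eq:orth}
bounds the first term by $\tO(n^{-1/2}e^{-\sqrt\ell})$. The denominator of
$T_n$ is at least $1/\ell$, so all these error terms are negligible.

Up to $\tO(1/n)$ in probability, the centered sample covariance is an average
of $n_3$ independent centered variables. They are bounded by $C\ell^2$ and have
variance $V_qV_\psi+O(n^{-c})$. The two sample variances are within
$O_p(n^{-c})$ of $V_q$ and $V_\psi$. By Lindeberg's theorem, the conditional
law of $T_n$ is therefore approximated by $N(\mu_n,\tau_n^2)$, where
\[
\mu_n=\frac{\sqrt{n_3}\,\beta B_qB_\psi}
{(V_q+1/\ell)^{1/2}(V_\psi+1/\ell)^{1/2}},\qquad
\tau_n^2=\frac{V_qV_\psi}{(V_q+1/\ell)(V_\psi+1/\ell)}\le1 .
\]
Precisely, the approximation holds in distribution along every subsequence of
parameters and conditioning values on which $\tau_n$ converges and $\mu_n$
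converges in $[-\infty,\infty]$. Under $H_0$ we have $\mu_n=0$, which proves
(i).

For (ii), the inequality $B^2/V\ge2B-V$ and \eqref{eq:val} give
$\mu_n^2\ge\delta^2D'I'-o(1)$ for positive $D'$ and $I'$. If $I(F)=\infty$,
then $I'$ is arbitrary and the power tends to one. Otherwise
$V_q\ge B_q^2/\sigma^2$ and $V_\psi\ge B_\psi^2/I(F)$ are bounded away from
zero, so $\tau_n\to1$. Letting $D'\uparrow D_{K-1}(G)$ and $I'\uparrow I(F)$
completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

In case (a), take $\gamma=\theta=0$ and standard normal controls. The model
$Y=\beta v+\varepsilon$ is differentiable in quadratic mean with information
$\I_1$. The claim is then the classical local power bound
\citep[Chapters 7 and 15]{vandervaart1998}. Case (b) with $I(G)=\infty$ reduces
to case (a), because $\I_2=\I_1$. From now on, both Fisher informations are
finite.

Put $\psi_F=-f'/f$, $\rho_\beta(x,y)=g(x)f(y-\beta x)$ and $\rho=\rho_0$. We
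use the following fact, with the convention $0/0=0$.

\begin{lemma}\label{lem:conv}
Let $\rho^{(n)}\to\rho$ in $L^1$ be densities, and let
$\chi_n\sqrt{\rho^{(n)}}\to\chi\sqrt\rho$ in $L^2$. Let the probability
measures $\mu_n$ converge weakly to the point mass at zero. Then
\[
\frac{(\chi_n\rho^{(n)})*\mu_n}{\sqrt{\rho^{(n)}*\mu_n}}\to\chi\sqrt\rho
\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the squared norm of the ratio is at most
$\int\chi_n^2\rho^{(n)}$, which tends to $\int\chi^2\rho$. The two convolutions
converge in $L^1$ to $\chi\rho$ and $\rho$. Every subsequence thus has a
further subsequence along which the ratio converges almost everywhere on
$\{\rho>0\}$. Fatou's lemma and the norm bound give convergence in $L^2$ on
that set, and leave no mass outside it.
\end{proof}

\noindent\textbf{Step 1: hidden confounders.}
We use a fixed number $J$ of confounders, specified in Step 3. Set
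\[
s_0=\lfloor s/J\rfloor,\qquad B=\lfloor p/(Js_0)\rfloor,\qquad
r^2=\frac{s_0\log p}{n\ell}=n^{-(1-a-b)+o(1)} .
\]
Form $Js_0$ disjoint blocks of $B$ columns, and assign $s_0$ blocks to each
$m\le J$. Select one column uniformly and independently in each block. Let
$\w_m$ be the unit vector with entries $s_0^{-1/2}$ on the columns selected for
$m$, and put $\zeta_m=\w_m^\top\z$.

Let $\phi$ be the standard normal density, and $H_k$ the monic Hermite
polynomials. Choose a function $h$ with $|h|\le1$ such that
$h_k=\int hH_k\phi$ vanishes for $k\le2$ and is nonzero for $3\le k\le K$. A
suitable polynomial restricted to $[-1,1]$ will do. The density
$(1+\eta h)\phi$ has mean zero and variance one. Its $k$th cumulant is
$\eta h_k+O(\eta^2)$ for $k\ge3$. Its moment generating function is at most
$e^{t^2/2}(1+C\eta t^2)$, and hence at most $e^{t^2}$ for small $\eta>0$.

The design depends on the case.
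\begin{itemize}
\item In case (b), $\z$ is standard normal.
\item In case (c), $\z$ has independent coordinates with density
$(1+\eta h)\phi$. Here $\eta$ is fixed, and small enough that the cumulants of
orders $3,\ldots,K$ are nonzero.
\item In case (d), $\z$ has density $\prod_m\{1+rh(\zeta_m)\}$ with respect to
the standard normal law.
\end{itemize}
Each design belongs to the required class. The \emph{base law} of $\z$ is the
standard normal law in cases (b) and (d), and the stated product law in case
(c). In all cases the $\zeta_m$ are independent and identically distributed,
with a law that does not depend on the selected columns.

Given bounded points $\ba=(\ba_1,\ldots,\ba_J)$ with
$\ba_m=(a_{m1},a_{m2})\in\R^2$, let
\[
\gamma=r\sum_ma_{m1}\w_m,\qquad \theta=r\sum_m(a_{m2}-\beta a_{m1})\w_m .
\]
These vectors satisfy (C3) for large $n$. The model becomes
\[
(X,Y)=(v,\varepsilon+\beta v)+S,\qquad S=r\sum_m\ba_m\zeta_m .
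\]
Let $\mu_\ba$ be the law of $S$. Let $\mathbb P_{\beta,\ba}$ be the law of the
whole sample, averaged over the selected columns. Let $\mathbb Q_{\beta,\ba}$
be the law under which the pairs $(X_i,Y_i)$ are independent with density
$\rho_\beta*\mu_\ba$, and the $\z_i$ are an independent sample from the base
law.

Under (C5) we use the norm $\|k\|_\mu^2=\int k^2/(\rho*\mu)$, where $\mu$ is a
law on $\R^2$ with sub-Gaussian norm $O(r)$. Jensen's inequality gives
$1/(\rho*\mu)\le(1/\rho)*\mu$. Hence, for each multi-index $\nu$ and all large
$n$, (C5) implies
\begin{equation}\label{eq:norm}
\|\partial^\nu\rho(\cdot-x)\|_\mu\le C_\nu e^{C_\nu\|x\|^2},\qquad x\in\R^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the confounders cannot be found.}
We show that, uniformly over bounded $\ba$ and $|\beta|\le1$,
\begin{equation}\label{eq:hide}
\|\mathbb P_{\beta,\ba}-\mathbb Q_{\beta,\ba}\|_{\rm TV}\to0 .
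\end{equation}
The bijection $(X,Y)\mapsto(X,Y-\beta X)$ reduces the claim to $\beta=0$.
Detach the confounders from their columns one at a time. At each stage the other
confounders act on both laws through the same Markov kernel, because they use
disjoint columns. It therefore suffices to treat one confounder.

Write $O=(X,Y)=(v,\varepsilon)+r\ba_1\zeta$ with $\zeta=\w^\top\z$, and let
$\bar\rho$ be the density of $O$. Given $\w$, the likelihood ratio of one
observation with respect to $\mathbb Q$ is
\[
l(\zeta,o)=\varpi(\zeta)\rho(o-r\ba_1\zeta)/\bar\rho(o),
\]
where $\varpi=1+rh$ in case (d) and $\varpi=1$ otherwise. Note that
$\E_{\mathbb Q}(l\mid O)=1$. Let $\mathcal L_\w$ be the product of these ratios
over the sample. Two independent draws $\w,\w'$ share
$k\sim{\rm Bin}(s_0,1/B)$ columns. By (C4), for any $\eta_n\to0$,
\begin{equation}\label{eq:overlap}
\E\,p^{\eta_nk}\le\exp(s_0p^{\eta_n}/B)\to1 .
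\end{equation}

\emph{Cases (c) and (d).} A first-order Taylor expansion and \eqref{eq:norm}
give
\[
\E_{\mathbb Q}(l-1)^2\le\E_{\mathbb Q}\int
\frac{\{\varpi(\zeta)\rho(o-r\ba_1\zeta)-\rho(o)\}^2}{\bar\rho(o)}\,do\le Cr^2 .
\]
Given $O$, the ratio $l$ is a symmetric function of $s_0$ independent,
identically distributed coordinates. Two such copies sharing $k$ arguments have
covariance at most $k/s_0$ times the variance. This follows from the Hoeffding
decomposition and $\binom kd\le(k/s_0)\binom{s_0}d$ for $d\ge1$; see also
\citet{dembo2001}. Thus
\[
\E_{\mathbb Q}(\mathcal L_\w\mathcal L_{\w'})
\le(1+Cr^2k/s_0)^n\le p^{Ck/\ell} .
\]
By \eqref{eq:overlap}, the averaged likelihood ratio has second moment tending
to one. This proves \eqref{eq:hide}.

\emph{Case (b).} Here we have only finite Fisher information, so we truncate.
We use two Gaussian inequalities \citep{gross1975}. The logarithmic Sobolev
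inequality states that
\[
\E(\kappa\log\kappa)-\E\kappa\,\log\E\kappa\le\tfrac12\E(\kappa'^2/\kappa)
\]
for a nonnegative, locally absolutely continuous function $\kappa$ of a
standard normal variable. Hypercontractivity states that
$\E\{\kappa(N)\kappa(N')\}\le\|\kappa\|_{1+\varrho}^2$ for jointly normal
standard vectors with cross-covariance $\varrho I$, $0\le\varrho\le1$.

Apply the first inequality to $\zeta\mapsto\rho(o-r\ba_1\zeta)$ and integrate
over $o$. This yields
\[
\E_{\mathbb Q}(l\log l)\le\tfrac12r^2\{a_{11}^2I(G)+a_{12}^2I(F)\}\le Cr^2 .
\]
Put $M=nr^2\sqrt\ell\to\infty$ and
$\bar{\mathcal L}_\w=\mathcal L_\w1(\mathcal L_\w\le e^M)$. Markov's inequality
gives $1-\E_{\mathbb Q}\bar{\mathcal L}_\w\le(Cnr^2+1)/M\to0$. Given all the
$O_i$, the truncated ratio is a function of the standard normal vector
$(\w^\top\z_i)_{i\le n}$, with mean at most one. Hypercontractivity with
$\varrho=k/s_0$ gives
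\[
\E_{\mathbb Q}(\bar{\mathcal L}_\w\bar{\mathcal L}_{\w'})
\le e^{2Mk/s_0}=p^{2k/\sqrt\ell} .
\]
By \eqref{eq:overlap}, the average of $\bar{\mathcal L}_\w$ over $\w$ tends to
one in $L^2(\mathbb Q)$. The discarded part tends to zero in $L^1(\mathbb Q)$.
This proves \eqref{eq:hide} in case (b).

\medskip\noindent\textbf{Step 3: cancelling part of the score.}
Let
\[
h^*=\sum_{j=1}^{K-1}c_j(-1)^jg^{(j)}/g
\]
be the projection of $v$ on $\mathcal S_{K-1}$. Put
$\chi^*(x,y)=h^*(x)\psi_F(y)$ and $\beta_\pm=\pm\delta/\sqrt n$. We construct
bounded configurations $\ba^0$ and $\ba^\pm$, whose laws $\mu_0$ and $\mu_\pm$
satisfy
\begin{equation}\label{eq:cancel}
\sqrt n\big(\sqrt{\rho*\mu_\pm}-\sqrt{\rho*\mu_0}\big)
\to\mp\tfrac12\delta\chi^*\sqrt\rho\quad\text{in }L^2 .
\end{equation}

\emph{Case (b).} Here $c_1=1/I(G)$. Take $J=2$, $\ba_1=(1,\varrho)$ and
$\ba_2=(0,\sqrt{1-\varrho^2})$. Use $\varrho=0$ for $\ba^0$, and
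$\varrho=-c_1\beta_\pm/r^2$ for $\ba^\pm$. The latter tends to zero because
$a+b>1/2$.

Let $\mu^{(t)}$ be the centered normal law with both variances $r^2$ and
covariance $-tc_1\beta_\pm$. It moves from $\mu_0$ to $\mu_\pm$ as $t$ goes
from $0$ to $1$. The derivative of a bivariate normal density in its covariance
is its mixed spatial derivative. Since $c_1g'(x)f'(y)=\chi^*\rho$, we get
\[
\sqrt{\rho*\mu_\pm}-\sqrt{\rho*\mu_0}
=-\frac{\beta_\pm}2\int_0^1
\frac{(\chi^*\rho)*\mu^{(t)}}{\sqrt{\rho*\mu^{(t)}}}\,dt .
\]
Lemma~\ref{lem:conv} applies along any sequence of values of $t$, so it holds
uniformly in $t$. This proves \eqref{eq:cancel}.

\emph{Cases (c) and (d).} Write $\kappa_k$ for the $k$th cumulant of $\zeta_m$.
Put $e_n=s_0^{1-K/2}$ in case (c), and $e_n=r$ in case (d). The choice of
design and the assumption on $K$ give
\[
|\kappa_k|\ge ce_n\ \ (2\le k\le K),\qquad
|\kappa_k|\le C_ke_n\ \ (k>K),\qquad
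\epsilon_n:=\frac1{\sqrt n\,e_nr^K}\to0 .
\]
The cumulant of $S$ with multi-index $\nu$ is
$r^{|\nu|}\kappa_{|\nu|}\sum_m\ba_m^\nu$.

The gradients of the monomials of degrees $2,\ldots,K$ are linearly independent
vector fields on $\R^2$. They remain linearly independent on some finite set
$\{\ba_1^0,\ldots,\ba_J^0\}$, which depends only on $K$. Thus the map
\[
\ba\mapsto\Big(\sum_m\ba_m^\nu\Big)_{2\le|\nu|\le K}
\]
has a surjective derivative at $\ba^0$. By the implicit function theorem, there
are $\ba^\pm=\ba^0+O(\epsilon_n)$ with the following effect on $S$.
\begin{itemize}
\item For $1\le j\le K-1$, the cumulant of index $(j,1)$ changes by
$-\beta_\pm j!\,c_j$.
\item Every other cumulant of order at most $K$ is unchanged.
\end{itemize}
Each cumulant of higher order then changes by
$O(r^{K+1}e_n\epsilon_n)=O(r/\sqrt n)$.

A moment equals the corresponding cumulant plus a sum of products of at least
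two cumulants. All cumulants of $S$ are $O(r^2)$. So the change in each moment
equals the change in the corresponding cumulant, up to $o(n^{-1/2})$.

Choose a fixed integer $N$ with $r^N=o(n^{-1/2})$. For
$\mu\in\{\mu_0,\mu_\pm\}$, Taylor's formula gives
\[
\rho*\mu=\sum_{|\nu|<N}\frac{(-1)^{|\nu|}}{\nu!}\E_\mu(S^\nu)\,
\partial^\nu\rho+R_\mu .
\]
By Minkowski's inequality and \eqref{eq:norm},
$\|R_\mu\|_{\mu_0}\le C\,\E_\mu(\|S\|^Ne^{C\|S\|^2})=O(r^N)$. Subtracting the
expansions, we obtain
\[
\|\rho*\mu_\pm-\rho*\mu_0+\beta_\pm\chi^*\rho\|_{\mu_0}=o(n^{-1/2}).
\]
The function $\chi^*\rho$ is a linear combination of derivatives of $\rho$. So
\eqref{eq:norm} also gives $\|\chi^*\rho-(\chi^*\rho)*\mu_0\|_{\mu_0}=O(r)$.
Lemma~\ref{lem:conv} now yields
\[
\frac{\sqrt n(\rho*\mu_\pm-\rho*\mu_0)}{\sqrt{\rho*\mu_0}}
\to\mp\delta\chi^*\sqrt\rho\quad\text{in }L^2 .
\]
Multiply by $\sqrt{\rho*\mu_0}/(\sqrt{\rho*\mu_0}+\sqrt{\rho*\mu_\pm})$. This
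factor is bounded and tends to $1/2$ in $\rho$-measure, so \eqref{eq:cancel}
follows.

\medskip\noindent\textbf{Step 4: the limit experiment.}
The path $\beta\mapsto\rho_\beta$ has derivative $\chi_\beta\rho_\beta$, where
$\chi_\beta(x,y)=x\psi_F(y-\beta x)$. By (C1) and the continuity of translation
in $L^2$, we have $\chi_\beta\sqrt{\rho_\beta}\to\chi_0\sqrt\rho$ in $L^2$ as
$\beta\to0$. Integrating along the path and using Lemma~\ref{lem:conv} gives
\[
\sqrt n\big(\sqrt{\rho_{\beta_\pm}*\mu_\pm}-\sqrt{\rho*\mu_\pm}\big)
=\frac{\sqrt n}2\int_0^{\beta_\pm}
\frac{(\chi_\beta\rho_\beta)*\mu_\pm}{\sqrt{\rho_\beta*\mu_\pm}}\,d\beta
\to\pm\tfrac12\delta\chi_0\sqrt\rho .
\]
Let $p_0=\rho*\mu_0$, which is positive everywhere, and let
$p_\pm=\rho_{\beta_\pm}*\mu_\pm$. Adding \eqref{eq:cancel}, we find
\begin{equation}\label{eq:qmd}
\sqrt n(\sqrt{p_\pm}-\sqrt{p_0})\to
\pm\tfrac12\delta\{x-h^*(x)\}\psi_F(y)\sqrt\rho\quad\text{in }L^2 .
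\end{equation}
The limit has squared norm $d^2/4$, where $d=\delta\I_K^{1/2}$.

Put $V_\pm=2(\sqrt{p_\pm/p_0}-1)$. Under $p_0$, \eqref{eq:qmd} gives
\[
n\E V_\pm^2\to d^2,\qquad n\E V_\pm\to-d^2/4,\qquad n\E(V_++V_-)^2\to0 .
\]
The Lindeberg condition also holds. Indeed, $nV_\pm^2p_0$ converges in $L^1$ to
an integrable multiple of $\rho$, while each event $\{|V_\pm|>\eta\}$ has
vanishing probability under $p_0$, and hence under $\rho$. Expand
$2\log(1+V_\pm/2)$ as in the proof of Theorem 7.2 of \citet{vandervaart1998}.
Under $\mathbb Q_{0,\ba^0}$ we obtain
\[
\log\frac{d\mathbb Q_{\beta_\pm,\ba^\pm}}{d\mathbb Q_{0,\ba^0}}
=\pm\Xi_n-d^2/2+o_p(1),\qquad \Xi_n\Rightarrow N(0,d^2).
\]
The controls do not enter this ratio, since they have the same base law under
all three measures.

By \eqref{eq:hide}, the test $\Psi_n$ has size at most $\alpha+o(1)$ under
$\mathbb Q_{0,\ba^0}$. Its worst-case power is at most $o(1)$ plus its power
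against the equal mixture of the two measures
$\mathbb Q_{\beta_\pm,\ba^\pm}$. The likelihood ratio of this mixture is
$e^{-d^2/2}\cosh\Xi_n+o_p(1)$. It is uniformly integrable, because its limit
has mean one. The Neyman--Pearson lemma bounds the power by
$\Pow_\alpha(d)+o(1)$. \qed

\section{Proof of Corollary \ref{cor} and the Values in Table \ref{tab}}

If $\I_K=0$, the constant test attains the bound. In the other cases we combine
the two theorems. We have $\ks<2$ exactly when $a+b<1/2$, and $\ks<3$ exactly
when $a+b<2/3$. Also $\kl<3$ exactly when $2a+3b<2$. If $G$ has no continuous
density, then $\I_K=\I_1$ for all $K$ by Lemma~\ref{lem:D}(iii). These facts
and Theorem~\ref{thm:lower}(a,b) give parts (i) and (ii).

Part (iii) follows from Theorem~\ref{thm:lower}(a,c). For part (iv), apply
Theorem~\ref{thm:test} with $K$, and Theorem~\ref{thm:lower}(a,d) with $K-1$.
If $K<\kl$, use Theorem~\ref{thm:lower}(c) instead. If $G$ is symmetric, then
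$g^{(j)}/g$ has the parity of $j$. Hence $D_{2j}=D_{2j-1}$, so that
$\I_K=\I_{K-1}$ for odd $K\ge3$.

For the logistic law, $g^{(j)}/g$ is a centered polynomial of degree $j$ in the
uniform variable $x=2G(v)-1$. The Legendre expansion of
$v=\log\{(1+x)/(1-x)\}$ has coefficient $2(2j+1)/\{j(j+1)\}$ at each odd $j$.
Hence
\[
D_m=\frac{\pi^2}3-\sum_{j\le m,\ j\ {\rm odd}}\frac{4(2j+1)}{j^2(j+1)^2}.
\]

For $t_\nu$ we have $\sigma^2=\nu/(\nu-2)$ and $I(G)=(\nu+1)/(\nu+3)$, which
gives $D_1$. For $t_3$, rescale so that $g\propto(1+x^2)^{-2}$ and
$\sigma^2=1$. The odd part of $\mathcal S_3$ is spanned by $x/(1+x^2)$ and
$x(5x^2-3)/(1+x^2)^3$. These functions have squared norms $1/8$ and $19/128$,
and inner product $-3/64$. Their inner products with $x$ are $1/4$ and $0$.
Thus $D_3=29/67$. \qed

\end{document}
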